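# A short proof of divide-and-conquer guarantees under potentially heavy-tailed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holland (2020) gave high-probability risk bounds for a learner that runs stochastic gradient descent (SGD) on disjoint blocks of data and robustly merges the results. We derive these bounds from two elementary lemmas. One controls a projected step, whether or not the gradients are bounded. The other turns mean squared error directly into an exponential confidence bound, by summing clipped distances instead of counting good candidates. No co-coercivity, burn-in analysis, or majority margin is needed. The bounds improve by a factor of the condition number and, for the coordinate-wise median, by a further factor of the dimension. The first lemma also gives Holland's guarantee without strong convexity. The printed strongly convex statements need some corrections, which we specify.

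## 1 Introduction

A single run of SGD has small error on average, but under heavy tails it can fail badly too often. One remedy is to make a few independent runs and combine them in a way that no single run can spoil. The algorithm takes a few lines to describe, and we aim for an analysis of similar length.

**Problem setting.** Given independent copies $Z_1,\dots,Z_n$ of a random observation $Z$, the learner seeks to minimize the risk
$$R(w)=\mathbf E\,\ell(w;Z),\qquad w\in\mathcal W\subset\mathbb R^d .$$
Losses and gradients may have no finite moments beyond the second. We want bounds on the excess risk that hold with probability $1-\delta$ and grow only logarithmically in $1/\delta$.

The main result of Holland (2020), cited below as [H], is such a bound for the procedure DC-SGD under a strongly convex risk. It has a version for Lipschitz losses [H, Thm. 1] and a version for heavy-tailed gradients [H, Thm. 6]. A companion result [H, Thm. 7] drops strong convexity. We treat all three.

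## 2 Context and contributions

Existing proofs analyze one run and then boost its confidence. We review the two stages in turn.

**Single-run bounds: familiar, but proved case by case.** Bounded gradients are handled by a classical induction (Nemirovski et al., 2009; Rakhlin et al., 2012). For unbounded gradients, [H] invokes Nguyen et al. (2018), who bound the squared gradient norm by the excess risk and obtain a rate valid after a burn-in period. Short recursions with variance measured at the optimum appear in Bietti and Mairal (2017, App. D). The standard tool here remains co-coercivity (Vaidyan et al., 2026, Sec. 2.1). Its function-value form can fail when smoothness holds only on a convex subset (Drori, 2018), which is all that [H] assumes. Without strong convexity, [H] imports a theorem on mirror descent (Bubeck, 2015, Thm. 6.3).

**Majority arguments: general, but indirect.** Boosting by a smallest majority ball is due to Nemirovsky and Yudin (1983). Minsker (2015) and Hsu and Sabato (2016) analyzed the geometric median. One declares candidates good or bad using Markov's inequality, shows that the good ones form a majority with some margin, proves a geometric bound that degenerates as the margin vanishes, and tunes the margin. Recent treatments keep this structure (Kim et al., 2025; Schötz, 2025).

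**Contributions.**

- We apply Hoeffding's inequality to *clipped distances* (Lemma 3). All three merging rules of [H] satisfy one inequality of this kind, and for the geometric median it is one use of the triangle inequality. The good/bad classification and the margin disappear.
- We obtain all three single-run bounds from one deterministic inequality containing a free auxiliary function (Lemma 2). The two strongly convex cases then share one induction.
- The resulting bounds are sharper, and they do not require the number of blocks to divide the sample size.

Several ingredients are borrowed. The computation in Lemma 2 is the one used for smooth stochastic approximation by Lan (2012). Combining it with convexity of the sampled loss at the optimum follows the stability proof of Asi and Duchi (2019, Sec. 3.1). The factor $3$ for the smallest ball is Nemirovsky and Yudin's. Allouah et al. (2023) showed, in a Byzantine setting, that summing squared coordinate errors frees the coordinate-wise median from dimension factors. Triangle-inequality estimates for medians are also classical, but we have not seen the clipped form used for confidence boosting.

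## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** Norms are Euclidean. We write $\Pi$ for projection onto $\mathcal W$, $\Delta$ for the diameter of $\mathcal W$, and $\Lambda=\log(1/\delta)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathcal W$. The textbook facts (F1)–(F4) that we use are stated in Appendix A.1.

**Technical conditions.** As in [H], the set $\mathcal W$ is compact and convex, each $\ell(\cdot;z)$ is convex, and $R$ attains its minimum $R^*$ at an interior point $w^*$. We use the following conditions as needed.

- **A1\*.** Each $\ell(\cdot;z)$ is $L_0$-Lipschitz on $\mathcal W$.
- **A2.** $R$ is $\mu$-strongly convex on $\mathcal W$.
- **A3.** $R$ is $L$-smooth.
- **A3\*.** Each $\ell(\cdot;z)$ is $L$-smooth. This implies A3.

**Choice of sub-process.** The training sample is split into $k$ disjoint blocks. On each block, starting from a fixed $w_0\in\mathcal W$, we iterate
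$$w_{t+1}=\Pi\big(w_t-\alpha_tG(w_t;Z)\big)$$
with a fresh observation $Z$ at each step, where $\mathbf E\,G(w;Z)=\nabla R(w)$. In Section 3.2, $G$ is the loss gradient, as in [H, Thms. 12–13]. Condition A1\* enters only through $\|G\|\le L_0$, so subgradients with this bound work equally well.

### 3.2 Under strong convexity

DC-SGD uses blocks of size at least $\lfloor n/k\rfloor$. It merges their last iterates $u_1,\dots,u_k$ into a point $\hat u$ by one of three rules, to each of which we attach a constant $C$.

| Rule | Output $\hat u$ | $C$ |
|---|---|---|
| Smallest ball | a candidate minimizing the radius of the ball around it that holds more than $k/2$ candidates | $18$ |
| Geometric median | a minimizer of $u\mapsto\sum_j\lVert u-u_j\rVert$ | $8$ |
| Coordinate-wise median | a median in each coordinate | $2$ |

We set $\hat w_{\rm DC}=\Pi(\hat u)$. The projection matters only for the coordinate-wise median, which can leave the set $\mathcal W$ on which the assumptions are made. It can be omitted if $R$ is smooth on all of $\mathbb R^d$.

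#### 3.2.1 Error bounds for heavy-tailed losses and gradients

**Theorem 1.** *Assume A2 and one of the following.*

*(a) A1\* and A3 hold, and $\alpha_t=1/(\mu\max\{1,t\})$. Put $B=L_0^2/\mu^2$ and $\tau=M=0$.*

*(b) A3\* holds, $\sigma_*^2=\mathbf E\|G(w^*;Z)\|^2\in(0,\infty)$, and $\alpha_t=a/(\mu t+2aL)$ with $a\ge2$. Put*
$$B=\frac{2a^2\sigma_*^2}{\mu^2},\qquad \tau=\frac{2aL}{\mu},\qquad M=\max\Big\{\frac{4L^2\|w_0-w^*\|^2}{\sigma_*^2}-\frac{4L}{\mu},\,0\Big\}.$$

*Let $n\ge k\ge1$ and $N=n/k+\tau$. With probability at least $1-e^{-k/8}$,*
$$R(\hat w_{\rm DC})-R^*\le CLB\Big(\frac1N+\frac M{N^2}\Big).\tag{1}$$
*In particular, let $\delta\le e^{-1/16}$, $k=\lceil8\Lambda\rceil$, and $n>M_\delta:=16\Lambda(M-\tau)$. Then with probability at least $1-\delta$,*
$$R(\hat w_{\rm DC})-R^*\le\frac{16C\,LB\log(1/\delta)}{n-M_\delta}.\tag{2}$$

The proof uses two lemmas, both proved in Appendix A.2. In the first, the function $f$ is ours to choose and plays no part in the algorithm.

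**Lemma 2 (One step).** *Let $w\in\mathcal W$, $g\in\mathbb R^d$, $\alpha>0$, and $w^+=\Pi(w-\alpha g)$. For any $\lambda$-smooth $f$ with $0\le\alpha\lambda<1$,*
$$\|w^+-w^*\|^2\le\|w-w^*\|^2-2\alpha\big[\langle g,w-w^*\rangle+f(w^+)-f(w)\big]+\frac{\alpha^2\|g-\nabla f(w)\|^2}{1-\alpha\lambda}.$$

**Lemma 3 (Merging).** *Let $u_1,\dots,u_k$ be independent, with $\mathbf E\|u_j-w^*\|^2\le V$ for some $V>0$. For each of the three rules,*
$$\mathbf P\big\{\|\hat u-w^*\|^2>2CV\big\}\le e^{-k/8}.$$

*Proof of Theorem 1.* Fix a block. Write $e_t=\mathbf E\|w_t-w^*\|^2$ and $s=t+\tau$. We show in both cases that, from some starting time on, $s\ge2$ and
$$e_{t+1}\le\Big(1-\frac2s\Big)e_t+\frac B{s^2},\tag{3}$$
and that at the starting time
$$e_t\le B\Big(\frac1{s+1}+\frac M{(s+1)^2}\Big).\tag{4}$$

*Case (a).* Lemma 2 with $f=0$, together with (F3), gives $e_{t+1}\le(1-2\mu\alpha_t)e_t+\alpha_t^2L_0^2$. For $t\ge1$ this is (3). Taking $t=2$ gives $e_3\le B/4$, which is (4) at the starting time $t=3$. We may assume $n\ge3k$, so that every block reaches this time. Indeed, (F3) and $\|\nabla R\|\le L_0$ give $\|w-w^*\|^2\le B$ throughout $\mathcal W$. The excess risk is thus at most $LB/2$ by (F2), which proves (1) when $n<3k$.

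*Case (b).* Apply Lemma 2 to the sampled loss minus its tangent at the optimum:
$$f(u)=\ell(u;Z)-\ell(w^*;Z)-\langle G(w^*;Z),u-w^*\rangle .$$
This function is $L$-smooth and nonnegative, and $g-\nabla f(w)=G(w^*;Z)$. Given $w=w_t$, we have $\mathbf Ef(w)=R(w)-R^*$. Since $f(w^+)\ge0$, the bracket in Lemma 2 has conditional mean at least
$$\langle\nabla R(w),w-w^*\rangle-R(w)+R^*\ge\tfrac\mu2\|w-w^*\|^2,$$
by (F3). As $\alpha_t=a/(\mu s)\le1/(2L)$, we get $e_{t+1}\le(1-a/s)e_t+B/s^2$, and (3) follows from $a\ge2$. Also $\tau\ge4L/\mu\ge4$, so the definition of $M$ gives
$$e_0\le\frac{\sigma_*^2(\tau+M)}{4L^2}=\frac{B(\tau+M)}{2\tau^2}\le\frac{B(\tau+1+M)}{(\tau+1)^2}.$$
This is (4) at the starting time $t=0$.

*Conclusion.* Recursion (3) preserves (4), because for $s\ge2$
$$\frac{1-2/s}{s+1}+\frac1{s^2}\le\frac1{s+2},\qquad\frac{1-2/s}{(s+1)^2}\le\frac1{(s+2)^2}.$$
With denominators cleared, these say $2\le s$ and $-4s-8\le s$. A block of length $m$ has $m+\tau+1\ge N$, so Lemma 3 applies with $V=B(1/N+M/N^2)$. By (F1) and (F2), $R(\hat w_{\rm DC})-R^*\le\frac L2\|\hat u-w^*\|^2$, which proves (1).

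For (2), note that $\Lambda\ge1/16$ implies $k\le16\Lambda$. Hence $N-M\ge(n-M_\delta)/(16\Lambda)>0$, and $1/N+M/N^2\le1/(N-M)$. $\square$

#### 3.2.2 Comparison with the original statements

In the order of the table, our constants are $16C=288,\,128,\,32$. Those of [H] are $c=288,\,1536,\,1536d$. The smallest-ball rule uses a bare majority, the choice for which [H] derives $288$.

**Lipschitz losses.** The bound in [H, Thm. 1] is $cL_0^2L^2\Lambda/(\mu^3n)$. Case (a) gives $16C\,L_0^2L\Lambda/(\mu^2n)$, which is smaller by at least the factor $L/\mu\ge1$.

**Heavy-tailed gradients.** The quantity $M^*$ in [H] is our $M$. With $b=2aL$, the bound printed in [H, Thm. 6] is
$$\sigma_*^2\Big(\frac{aL}{\mu}\Big)^2\frac{2c\Lambda}{n-16\Lambda(M-b)},\tag{5}$$
which is meaningful when its denominator is positive. Dividing the loss by $\mu$ leaves the iterates unchanged and makes $\mu=1$ and $b=\tau$. In these units (2) implies (5), again with the condition number to spare. Bound (1) also holds when the denominator of (5) is not positive.

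**Remark 4 (Corrections).** Read literally, the printed statements fail in four ways, as Appendix A.4 shows. Theorem 1 treats them as follows.

1. The step size printed as $a/(\mu n+b)$ is read as $a/(\mu t+b)$. This is the schedule of Nguyen et al. (2018, Thm. 2), on which [H, Thm. 6] rests.
2. The constant $a$ cannot be an arbitrary positive number. The theorem of Nguyen et al. is stated for $a=2$. We cover every $a\ge2$ and make no claim for $a<2$.
3. Expression (5) does not scale like a risk, so it is read in the units $\mu=1$. Our bounds hold in any units.
4. The parameter $\delta$ cannot approach $1$. Bound (2) covers $\delta\le e^{-1/16}\approx0.94$, and (1) has no such restriction.

There is also a gap in the original boosting step. For a margin $\gamma$, [H, Lem. 3] yields the exponent $k(1-4\gamma)^2/8$, whereas [H, Lem. 4] uses $k(1-\gamma)^2/8$. The former vanishes in the limit $\gamma\to1/4$ taken for the two medians. Theorem 1 shows that the announced constants are nevertheless valid. $\blacksquare$

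### 3.3 Without strong convexity

The procedure RV-SGDAve splits half of the $n$ observations into $k$ blocks, each of length $m\ge\lfloor n/(2k)\rfloor$. Each block produces the average $\bar w=(w_1+\dots+w_m)/m$ of its iterates. The output $\hat w_{\rm RV}$ is the candidate minimizing a risk estimate $\widehat R$ computed from the other half.

The next result is [H, Thm. 7], with failure probability $3\delta/2$ in place of $3\delta$. The selection argument is Holland's. The saving is that Lemma 2 replaces the appeal to mirror descent.

**Theorem 5.** *Assume A3. Suppose that $\mathbf E\|G(w;Z)-\nabla R(w)\|^2\le\sigma_G^2$ and $\operatorname{var}\ell(w;Z)\le\sigma_\ell^2$ on $\mathcal W$, with $\sigma_G>0$. For $\delta\in(0,1)$, put $\delta_0=\delta/(2\lceil\Lambda\rceil)$ and $k=\lceil\log(1/\delta_0)\rceil$, and let $n\ge2k$. As in [H], require of the estimator that for some constant $c$ and each $w\in\mathcal W$,*
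$$\mathbf P\{|\widehat R(w)-R(w)|>\eta\}\le\delta_0,\qquad\eta=c\sqrt{\frac{2(1+\log(1/\delta_0))\sigma_\ell^2}{n}}.$$
*Use the step size $\alpha=1/(L+h)$, where $h=(\sigma_G/\Delta)\sqrt{n/(2k)}$. With probability at least $1-3\delta/2$,*
$$R(\hat w_{\rm RV})-R^*\le2\eta+3\varepsilon,\qquad\varepsilon=\frac{k\Delta^2L}n+\sqrt{\frac{2k\Delta^2\sigma_G^2}n}.$$

*Proof.* Put $x=n/(2k)$ and $U=\Delta^2/x$, so that $\sigma_G^2=Uh^2$ and $\varepsilon=U(L/2+h)$. Let $\xi_t=G(w_t;Z)-\nabla R(w_t)$. Apply Lemma 2 with $f=R$. By convexity, its bracket is at least $R(w_{t+1})-R^*+\langle\xi_t,w_t-w^*\rangle$. Sum over a block, and use $\alpha/(1-\alpha L)=1/h$ and Jensen's inequality, to get
$$R(\bar w)-R^*\le\frac xm\cdot\frac{U(L+h)}2+Q+S,\tag{6}$$
where
$$Q=\frac1{2hm}\sum_{t<m}\|\xi_t\|^2,\qquad S=-\frac1m\sum_{t<m}\langle\xi_t,w_t-w^*\rangle .$$
Here $\mathbf EQ\le Uh/2$ and $\mathbf ES=0$. If $x/m\le1.1$, Markov's inequality gives
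$$\mathbf P\{R(\bar w)-R^*>3\varepsilon\}\le1.1/3<1/e.\tag{7}$$
This includes the case $m=x$ treated in [H]. Appendix A.3 checks (7) for the remaining short blocks.

By independence, some candidate has excess risk at most $3\varepsilon$, except with probability $e^{-k}\le\delta_0$. Conditionally on the training half, all $k$ risk estimates are accurate to within $\eta$, except with probability $k\delta_0$. On both events, the selected candidate has excess risk at most $2\eta+3\varepsilon$. Finally, $\log(2\lceil\Lambda\rceil)\le\lceil\Lambda\rceil$, so $k\le2\lceil\Lambda\rceil$ and $(k+1)\delta_0\le3\delta/2$. $\square$

## 4 Future directions

For the geometric median, the proof of Lemma 3 uses only the triangle inequality and a first moment. It therefore applies to other norms and to candidates with infinite variance. A natural next step is to pair it with equally short single-run bounds for gradients that have only moments of order below two.

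## A Technical supplement

### A.1 Helper facts

Since $w^*$ is interior, $\nabla R(w^*)=0$. Below, $u,w\in\mathcal W$ and $y\in\mathbb R^d$.

- **(F1) Projection.** We have $\langle\Pi(y)-y,\Pi(y)-w^*\rangle\le0$, and hence $\|\Pi(y)-w^*\|\le\|y-w^*\|$.
- **(F2) Smoothness.** If $f$ is $\lambda$-smooth, then $f(u)\le f(w)+\langle\nabla f(w),u-w\rangle+\frac\lambda2\|u-w\|^2$. In particular, $R(u)-R^*\le\frac L2\|u-w^*\|^2$ under A3.
- **(F3) Strong convexity.** Under A2,
$$\langle\nabla R(w),w-w^*\rangle\ge R(w)-R^*+\tfrac\mu2\|w-w^*\|^2\ge\mu\|w-w^*\|^2.$$
- **(F4) Hoeffding (1963).** If $X_1,\dots,X_k\in[0,1]$ are independent and $\gamma>0$, then $\mathbf P\{\sum_j(X_j-\mathbf EX_j)\ge k\gamma\}\le e^{-2k\gamma^2}$.

### A.2 Additional proofs for Section 3.2

*Proof of Lemma 2.* Put $v=w^+-w$ and $\xi=g-\nabla f(w)$. By (F1), $\langle v+\alpha g,w^+-w^*\rangle\le0$. Therefore
$$\begin{aligned}\|w^+-w^*\|^2-\|w-w^*\|^2&=2\langle v,w^+-w^*\rangle-\|v\|^2\\&\le-2\alpha\langle g,w-w^*\rangle-2\alpha\langle g,v\rangle-\|v\|^2.\end{aligned}$$
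By (F2), $\langle g,v\rangle\ge f(w^+)-f(w)-\frac\lambda2\|v\|^2+\langle\xi,v\rangle$. Substitute this and complete the square:
$$-2\alpha\langle\xi,v\rangle-(1-\alpha\lambda)\|v\|^2\le\frac{\alpha^2\|\xi\|^2}{1-\alpha\lambda}.\qquad\square$$

*Proof of Lemma 3.* Translate so that $w^*=0$, and write $r_j=\|u_j\|$ and $D=\|\hat u\|$. We claim that each rule satisfies
$$\sum_{j=1}^k\min(r_j,\rho)^p\ge\frac k2\,\rho^p\tag{8}$$
for the pair $(\rho,p)$ indicated below.

*Geometric median: $(\rho,p)=(D,1)$.* By minimality and the triangle inequality,
$$0\ge\sum_j\big(\|\hat u-u_j\|-r_j\big)\ge\sum_j\big(|D-r_j|-r_j\big)=kD-2\sum_j\min(r_j,D).$$

*Coordinate-wise median: $(\rho,p)=(D,2)$.* In each coordinate $i$, at least $k/2$ indices $j$ have $|u_{j,i}|\ge|\hat u_i|$. Hence
$$\frac k2D^2\le\sum_j\sum_i\min(u_{j,i}^2,\hat u_i^2)\le\sum_j\min(r_j^2,D^2).$$

*Smallest ball: $(\rho,p)=(D/3,2)$.* Let $r$ be the least radius of a ball about $0$ holding more than $k/2$ candidates. Those candidates are within $2r$ of one another, so the winning ball has radius at most $2r$. The two balls share a candidate, so $D\le3r$. By minimality of $r$, at least $k/2$ of the $r_j$ are at least $r\ge D/3$, which gives (8).

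Now let $\theta=4^{1/p}\sqrt V$ and $X_j=\min(r_j/\theta,1)^p$. These variables are independent and lie in $[0,1]$. Their means are at most $\mathbf Er_j^p/\theta^p\le1/4$. If $\rho>\theta$, then (8) gives
$$\sum_jX_j\ge\sum_j\min(r_j/\rho,1)^p\ge k/2,$$
which has probability at most $e^{-k/8}$ by (F4). Otherwise $D^2$ is at most $16V$, $4V$, or $36V$ respectively, and this equals $2CV$ in each case. $\square$

### A.3 Additional proofs for Section 3.3

*Proof of (7) when $x/m>1.1$.* Since $x<m+1$, we have $x<10$. If $(x-3)L\le6h$, then (F2) bounds every excess risk by $L\Delta^2/2=xUL/2\le3\varepsilon$, and we are done.

Otherwise $x>3$, $x/m\le4/3$, and $h<7L/6$. The first term on the right of (6) is then at most $13UL/9\le3UL/2$. The summands of $S$ are martingale differences, so $\mathbf ES^2\le\sigma_G^2\Delta^2/m\le\frac43U^2h^2$. The positive part of $S$ thus satisfies $\mathbf ES_+=\frac12\mathbf E|S|\le Uh/\sqrt3$. Hence $\mathbf E(Q+S_+)\le1.1\,Uh$, and Markov's inequality at level $3Uh$ gives (7). $\square$

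### A.4 An example for Remark 4

Let $\mathcal W=[-2,2]$, $w_0=\sqrt2$, and $\ell(w;z)=\lambda(w-z)^2/2$, with $Z$ uniform on $\{-1,1\}$. Then $\mu=L=\lambda$, $\sigma_*^2=\lambda^2$, $M=4$, and $R(w)-R^*=\lambda w^2/2$. The update is
$$w_{t+1}=(1-\lambda\alpha_t)w_t+\lambda\alpha_tZ.$$
The initial step $\alpha_0=1/(2L)$ gives $w_1>1/5$. Every merged point lies between the smallest and largest candidates. In items 1–3, fix $\delta\le1/2$ and take $n>64\Lambda$.

1. Suppose $\alpha_t=a/(\mu n+b)$ for $t\ge1$. Given $w_1$, each candidate has mean at least $e^{-a}/5$ and variance at most $a^2/n$. As $n\to\infty$, the output exceeds $e^{-a}/10$ with probability tending to one, while (5) tends to zero.
2. Use $\alpha_t=a/(\mu t+b)$, fix $n$, and let $a\to0$. Every candidate tends to its own $w_1>1/5$, while (5) tends to zero.
3. With the same schedule, fix $a=2$ and $n$. The candidates take finitely many values, all irrational and independent of $\lambda$. As $\lambda\to0$, the smallest-ball output has excess risk of order $\lambda$, while (5) has order $\lambda^2$.
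4. As $\delta\to1$ with $n$ fixed, we have $k=1$ and both printed bounds tend to zero, but the error stays bounded away from zero. For [H, Thm. 1], take $n=1$, so that the output is $\pm1$. For [H, Thm. 6], take $a=2$ and $n=4$, so that the output is irrational.

## References

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. (2023). Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. *AISTATS*. arXiv:2302.01772.

Asi, H. and Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29. arXiv:1810.05633.

Bietti, A. and Mairal, J. (2017). Stochastic optimization with variance reduction for infinite datasets with finite-sum structure. *NIPS*. arXiv:1610.00970.

Bubeck, S. (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* 8.

Drori, Y. (2018). On the properties of convex functions over open sets. arXiv:1812.02419.

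Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

[H] Holland, M. J. (2020). Better scalability under potentially heavy-tailed feedback. arXiv:2012.07346.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.

Kim, J., Park, J., and Bhattacharya, A. (2025). Robust estimation in metric spaces: achieving exponential concentration with a Fréchet median. arXiv:2504.14161.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Math. Program.* 133.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

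Nguyen, L. M., Nguyen, P. H., van Dijk, M., Richtárik, P., Scheinberg, K., and Takáč, M. (2018). SGD and Hogwild! convergence without the bounded gradients assumption. *ICML*. arXiv:1802.03801.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.

Schötz, C. (2025). Transformed Fréchet means for robust estimation in Hadamard spaces. arXiv:2511.06933.

Vaidyan, K. K. T., Friedlander, M. P., and Alacaoglu, A. (2026). Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489.
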